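# A Short Proof of the Phase Transition for MLE Existence in Multinomial Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the sharp phase transition for existence of the maximum-likelihood estimator (MLE) in multinomial logistic regression with Gaussian features. The theorem is due to Anonymous (2026), whose proof runs approximate message passing and then repairs its output until every constraint holds. We deduce both sides of the transition from one escape theorem for convex cones of matrices, in which the nuclear norm takes the place of the Euclidean norm in Gordon's theorem. The escape theorem is proved by replacing Gaussian columns one at a time and then applying the classical $M^*$ bound. The argument covers any fixed number of classes, general feature covariance, singular limiting signals, and any true intercept, with or without a fitted intercept.

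## 1 Introduction

A multinomial logistic likelihood may have no maximizer. For a full-rank design, this happens exactly when some nonzero linear classifier gives every observation's own class a top score, with ties permitted (Silvapulle, 1981; Albert & Anderson, 1984). For two classes and Gaussian features, Candès & Sur (2020) showed that this event has a sharp threshold in the number of observations per feature. They reduced the problem to whether a uniformly random subspace meets a convex cone, a question answered by Amelunxen et al. (2014).

With $q+1\ge3$ classes, the predictors form an $n\times q$ matrix whose columns all lie in the same random subspace. The space of such matrices is not uniformly distributed, so the binary argument does not apply. Anonymous (2026) found the threshold and proved the transition. That proof, the only one we know, constructs a separator below the threshold and a dual certificate above it. Each is built approximately by approximate message passing (AMP) and then made exact by a two-stage repair. Preserving tied comparisons requires singular-value estimates based on matroid partition and covering numbers.

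**Our contributions.** We reprove both main theorems of Anonymous (2026) under their original assumptions (Theorem 2.1). Our tool is a sufficient condition for a convex cone of matrices to contain no nonzero $U$ with $G^\top U=0$, where $G$ is Gaussian (Theorem 2.2). Below the threshold it excludes solutions of the score equations, and above the threshold it excludes separators. It holds for every closed convex cone, so ties need no separate treatment. The sharp constant comes from an elementary inequality about one Gaussian column (Lemma C.1). Besides basic probability and convex analysis, we use only three classical results, stated in Appendix A.1.

The population part of the argument follows Anonymous (2026). From that paper we take the matrix second-moment constraint, its duality with the threshold formula, and the idea of using the softmax gradient at a population minimizer as a polar witness. The attainment and nondegeneracy arguments are also adapted from it, and the population loss goes back to Asgari et al. (2025). We prove all of these steps here. A change of variables removes the need for a Lagrange multiplier and for a proof that the minimizer has full rank.

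Related work includes the escape theorem of Gordon (1988), which gives the case $q=1$ of Theorem 2.2 with a stronger probability bound. Ghane et al. (2026) prove an asymptotic convex Gaussian min–max theorem for matrix variables, and a nonconvex matrix comparison appears in arXiv:2612.20278. Our Proposition C.2 is a one-sided comparison of the same kind, with a direct proof and an explicit error. A comparison of normalized optimal values does not by itself decide exact feasibility, which we obtain in Appendix C.3. Replacing one variable at a time is the method of Lindeberg (1922), used by Oymak & Tropp (2018) for random images of convex sets. Weighting a fresh column by its correlation with the current residual is an idea familiar from the perceptron algorithm of Kim & Roche (1998). Reserving some columns for a final step is the standard sprinkling device.

## 2 Model and Phase Transition

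**Notation.** Matrices carry the inner product $\langle U,V\rangle=\operatorname{tr}(U^\top V)$, and $\operatorname{dist}$ is Euclidean or Frobenius distance. The Frobenius, operator, and nuclear norms are $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$, and $\|\cdot\|_*$. The polar of a cone $\mathcal K$ is $\mathcal K^\circ=\{V:\langle V,U\rangle\le0\text{ for all }U\in\mathcal K\}$. For a matrix $G$ with $n$ rows, $\mathcal L(G)$ is the space of $n\times q$ matrices whose columns lie in $\operatorname{col}(G)$. A standard Gaussian matrix has independent $N(0,1)$ entries. "With high probability" means with probability tending to one.

### 2.1 Multinomial logistic model

Fix $q\ge1$. For $v\in\mathbb R^q$, put $v_0=0$. For each label $y\in\{0,\dots,q\}$, define the softmax probability, loss, and decision cone by

$$
\pi_y(v)=\frac{e^{v_y}}{\sum_{j=0}^q e^{v_j}},\qquad \ell_y(v)=-\log\pi_y(v),\qquad \mathcal C_y=\{v:v_y\ge v_j\text{ for }0\le j\le q\}.
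$$

These cones cover $\mathbb R^q$, and their intersection is $\{0\}$.

The data are $n$ independent pairs $(x_i,Y_i)$, with $x_i\sim N(0,\Sigma)$ in $\mathbb R^d$ and

$$
\mathbb P(Y_i=y\mid x_i)=\pi_y(\Theta_0^\top x_i+b_0).
$$

The intercept $b_0\in\mathbb R^q$ is fixed. The matrices $\Sigma\succ0$ and $\Theta_0\in\mathbb R^{d\times q}$ may vary with $d$, subject only to

$$
S:=\Theta_0^\top\Sigma\Theta_0\longrightarrow S_\star\succeq0. \tag{1}
$$

The MLE exists if $\sum_i\ell_{Y_i}(\Theta^\top x_i+b)$ attains its infimum. The infimum is over $(\Theta,b)$ when an intercept is fitted, and over $\Theta$ with $b=0$ otherwise.

### 2.2 Phase transition with or without a fitted intercept

Let $z_0\sim N(0,I_q)$, and draw $Y$ with probabilities $\pi_y(b_0+S_\star^{1/2}z_0)$. Let $z\sim N(0,I_q)$ be independent of $(z_0,Y)$. Set $t=(z_0^\top,1)^\top$ when an intercept is fitted and $t=z_0$ otherwise, and let $s$ be the dimension of $t$.

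For $\Lambda\succeq0$, write $\operatorname{dist}^2_\Lambda(v,\mathcal C_y)=\inf_{c\in\mathcal C_y}(v-c)^\top\Lambda(v-c)$. Define

$$
\alpha_c=\sup_{\substack{H\succeq0,\ \operatorname{tr}H=1\\ M\in\mathbb R^{q\times s}}}\ \inf_{\substack{\Lambda\succeq0\\ \operatorname{tr}\Lambda=1}}\ \frac{\operatorname{tr}(\Lambda H^2)}{\mathbb E\operatorname{dist}^2_\Lambda(Mt+Hz,\mathcal C_Y)}, \tag{2}
$$

where a zero denominator gives the value $+\infty$. In the notation of Anonymous (2026), $\alpha_c$ is $\alpha_\star(S_\star,b_0)$ with a fitted intercept and $\alpha^0_\star(S_\star,b_0)$ without one.

**Theorem 2.1** (Anonymous, 2026, Theorems 2.3 and 2.5 and Corollary 2.6). *For either fit and every $S_\star\succeq0$ and $b_0$, we have $1<\alpha_c<\infty$. If (1) holds and $n,d\to\infty$ with $n/d\to\alpha\in(0,\infty)$, then*

$$
\mathbb P\{\text{MLE exists}\}\longrightarrow\begin{cases}0,&\alpha<\alpha_c,\\ 1,&\alpha>\alpha_c.\end{cases}
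$$

The bounds on $\alpha_c$ are proved in Lemma B.1, and the two limits in Appendices D and E.

### 2.3 An escape theorem for matrix cones

**Theorem 2.2.** *Fix $q\ge1$ and $0<\rho<\kappa<1$. Let $\mathcal K\subseteq\mathbb R^{n\times q}$ be a closed convex cone. Suppose that a standard Gaussian $Z\in\mathbb R^{n\times q}$ satisfies*

$$
\langle Z,U\rangle\le\sqrt{\rho n}\,\|U\|_*\qquad\text{for all }U\in\mathcal K \tag{3}
$$

*with probability at least $1-\eta$. If $G\in\mathbb R^{n\times m}$ is standard Gaussian and $m\ge\kappa n$, then*

$$
\mathbb P\{G^\top U=0\text{ for some nonzero }U\in\mathcal K\}\le C\big(\eta+n^{-1/2}\big)^{1/2}, \tag{4}
$$

*where $C$ depends only on $(q,\rho,\kappa)$.*

The proof is in Appendix C. By conditioning and Jensen's inequality, the theorem also holds for a random cone, provided that each of $Z$ and $G$ is independent of it.

**Proof strategy.** For every $V\in\mathcal K^\circ$ and $U\in\mathcal K$, we have $\langle Z,U\rangle\le\|Z-V\|_{\rm op}\|U\|_*$. To verify (3), it is therefore enough to move $Z$ into the polar cone by a correction of small operator norm. On each side of the threshold, a population problem supplies a rule for correcting one row (Appendix B). The law of large numbers for a $q\times q$ Gram matrix then bounds the operator norm.

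To prove Theorem 2.2, we show that a freely weighted Gaussian column brings a convex set at least as close to the origin, up to a small error, as a random step followed by a free move in an operator-norm ball. Summing over most columns of $G$ shows that they cut $\mathcal K$ down to a cone of small Gaussian width. The remaining columns cut it down to $\{0\}$.

## 3 Discussion

The table shows what replaces each part of the earlier proof.

| Anonymous (2026) | This paper |
|---|---|
| AMP, state evolution, and contraction (Appendices D.1, H.1) | One-column inequality and a telescoping sum (Appendices C.1, C.2) |
| Strict margins, buffers, repair, and tensor-Hall bounds (Appendices D.2, D.3, E, F.3, H.2, H.3) | A Gaussian shift and the $M^*$ bound (Appendix C.3) |
| Rank perturbation and a matrix multiplier (Appendix F.2) | One singular value decomposition (Lemma B.3) |
| Density domination and sample inclusion (Appendices G.1, G.2) | A coupling of the labels (Appendix A.3) |

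Like the original result, Theorem 2.1 leaves the case $\alpha=\alpha_c$ open. The bound (4) is polynomial, whereas Gordon's bound for $q=1$ is exponential. Improving it would be a first step toward finding the width of the multiclass transition.

## AI use statement

This paper was produced by an AI system. Its proofs have not been machine-checked.

## References

A. Albert and J. A. Anderson. On the existence of maximum likelihood estimates in logistic regression models. *Biometrika*, 71:1–10, 1984.

D. Amelunxen, M. Lotz, M. B. McCoy, and J. A. Tropp. Living on the edge: Phase transitions in convex programs with random data. *Information and Inference*, 3:224–294, 2014.

Anonymous. A sharp phase transition for MLE existence in multinomial logistic regression. Submission to ICLR 2027, 2026.

K. Asgari, A. Montanari, and B. Saeed. Local minima of the empirical risk in high dimension: General theorems and convex examples. arXiv:2502.01953, 2025.

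E. J. Candès and P. Sur. The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. *Annals of Statistics*, 48:27–42, 2020.

R. Ghane, V. Malik, and B. Hassibi. A convex Gaussian min–max theorem for matrix variables. arXiv:2612.44434, 2026.

Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 1317, pp. 84–106, 1988.

A. J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49:263–265, 1952.

J. H. Kim and J. R. Roche. Covering cubes by random half cubes, with applications to binary neural networks. *Journal of Computer and System Sciences*, 56:223–252, 1998.

J. W. Lindeberg. Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung. *Mathematische Zeitschrift*, 15:211–225, 1922.

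*A matrix Gordon inequality for non-convex min-max problems via nested Gibbs measures.* arXiv:2612.20278, 2026.

S. Oymak and J. A. Tropp. Universality laws for randomized dimension reduction, with applications. *Information and Inference*, 7:337–446, 2018.

M. J. Silvapulle. On the existence of maximum likelihood estimators for the binomial response models. *Journal of the Royal Statistical Society B*, 43:310–313, 1981.

M. Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 8:171–176, 1958.

R. Vershynin. Estimation in high dimensions: A geometric perspective. arXiv:1405.5103, 2014.

## A Proof Roadmap and Finite-Sample Foundations

This appendix reduces MLE existence to two statements about cones. Appendix B treats the population problem. Appendix C proves Theorem 2.2 and does not involve the regression model. Appendices D and E combine these parts. Constants denoted by $C$ never depend on $n$ or $d$.

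### A.1 Classical tools

For a bounded set $\mathcal D$ in a Euclidean space, let $\omega(\mathcal D)=\mathbb E\sup_{u\in\mathcal D}\langle g,u\rangle$, where $g$ is standard Gaussian.

- **$M^*$ bound** (due to Milman and to Pajor and Tomczak-Jaegermann; see Vershynin, 2014, Theorem 3.12). Let $\mathcal D\subset\mathbb R^n$ be bounded, and let $E$ be a uniformly random subspace of codimension $l$. Then $\mathbb E\operatorname{diam}(\mathcal D\cap E)\le C\omega(\mathcal D)/\sqrt l$ for an absolute constant $C$.
- **Minimax theorem** (Sion, 1958). Let $\Phi(u,\Lambda)$ be continuous, convex in $u$, and concave in $\Lambda$, on a product of convex subsets of normed spaces. If one of the two sets is compact, then $\inf_u\sup_\Lambda\Phi=\sup_\Lambda\inf_u\Phi$.
- **Hoffman's bound** (Hoffman, 1952). For each matrix $N$, there is a constant $C$ such that every solvable system $Nw\ge b$ has a solution with $\|w\|\le C\|b\|$.

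### A.2 Separation and the score equations

The function $h_y(v)=\max_{0\le j\le q}(v_j-v_y)$ is positively homogeneous, vanishes exactly on $\mathcal C_y$, and satisfies $0\le h_y\le\ell_y$. Both $h_y$ and $\ell_y$ are convex and Lipschitz. Since all softmax probabilities are positive,

$$
c^\top\nabla\ell_y(v)=\sum_{j=0}^q\pi_j(v)(c_j-c_y)<0\qquad\text{for }c\in\mathcal C_y\setminus\{0\}. \tag{5}
$$

In particular, $\nabla\ell_y(v)\in\mathcal C_y^\circ$.

Let $X$ have rows $x_i^\top$, and let the fitted design $\tilde X$ be $[X,\mathbf 1_n]$ or $X$, according to the fit. Let $\mathcal C\subset\mathbb R^{n\times q}$ consist of the matrices whose $i$th row lies in $\mathcal C_{Y_i}$ for every $i$.

**Lemma A.1.** *(a) If $\mathcal L(\tilde X)\cap\mathcal C=\{0\}$, then the MLE exists.*

*(b) If the MLE exists and every label occurs in the sample, then some $Q\in\mathcal C^\circ$ of rank $q$ satisfies $\tilde X^\top Q=0$.*

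*Proof.* (a) The function $V\mapsto\sum_ih_{Y_i}(v_i)$, where $v_i^\top$ are the rows of $V$, is positive on the unit sphere of $\mathcal L(\tilde X)$. By compactness and homogeneity, the loss is coercive on this space of fitted predictors. It therefore attains its minimum.

(b) Let row $i$ of $Q$ be the gradient of $\ell_{Y_i}$ at the fitted predictor. Then $Q\in\mathcal C^\circ$, and the score equations read $\tilde X^\top Q=0$. Every $c\ne0$ lies in some $\mathcal C_{Y_i}$, so (5) gives $Qc\ne0$. □

### A.3 Signal coordinates and coupling of the labels

For $d\ge q$, take a polar decomposition $\Sigma^{1/2}\Theta_0=O_0S^{1/2}$, where $O_0$ has orthonormal columns. Complete it to an orthogonal matrix $[O_0,O_1]$. Then

$$
[Z_0,G]:=X\Sigma^{-1/2}[O_0,O_1]
$$

is standard Gaussian, and $X\Theta_0=Z_0S^{1/2}$. Thus $G\in\mathbb R^{n\times(d-q)}$ is independent of $Z_0$ and the labels.

Let $z_{0,i}^\top$ be the rows of $Z_0$. Let $T$, with rows $t_i^\top$, be $[Z_0,\mathbf 1_n]$ or $Z_0$, according to the fit. Then

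$$
\operatorname{col}(\tilde X)=\operatorname{col}(T)+\operatorname{col}(G). \tag{6}
$$

Given $z_{0,i}$, maximally couple $Y_i$ with a label $Y_i^\star$ having probabilities $\pi_y(b_0+S_\star^{1/2}z_{0,i})$. Do this independently across rows. Since $S^{1/2}\to S_\star^{1/2}$, dominated convergence gives $\mathbb P(Y_i\ne Y_i^\star)\to0$.

Draw a standard Gaussian $Z\in\mathbb R^{n\times q}$, with rows $z_1^\top,\dots,z_n^\top$, independently of everything else. The triples $\xi_i=(z_{0,i},z_i,Y_i^\star)$ are independent copies of the population triple $\xi=(z_0,z,Y)$. Put $\mathcal I=\{i:Y_i=Y_i^\star\}$. For every integrable function $\phi$ of $\xi$,

$$
\frac1n\sum_{i\notin\mathcal I}\phi(\xi_i)\to0,\qquad \frac1n\sum_{i\in\mathcal I}\phi(\xi_i)\to\mathbb E\phi(\xi)\qquad\text{in probability}. \tag{7}
$$

The first limit holds because $\mathbb E[|\phi(\xi_1)|;\,Y_1\ne Y_1^\star]\to0$. The second then follows from the law of large numbers. In particular, every label occurs with high probability.

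## B Population Feasibility and the Polar Witness

In this appendix, $L^2$ is the space of square-integrable $\mathbb R^q$-valued functions of $\xi$. Each label has positive probability given $(z_0,z)$. Hence an almost-sure statement about $\xi$ holds for every label and almost every $(z_0,z)$.

### B.1 Nondegeneracy of the boundary

**Lemma B.1.** *There is $\gamma>0$ such that, for all $M\in\mathbb R^{q\times s}$ and $A\in\mathbb R^{q\times q}$,*

$$
\mathbb E\operatorname{dist}^2(Mt+Az,\mathcal C_Y)\ge\gamma^2\big(\|M\|_F^2+\|A\|_F^2\big). \tag{8}
$$

*Moreover, $1<\alpha_c<\infty$.*

*Proof.* The left side of (8) is continuous and positively homogeneous of degree two. If it vanishes, then $Mt+Az\in\bigcap_y\mathcal C_y=\{0\}$ almost surely, so $M=0$ and $A=0$. Compactness of the unit sphere gives (8). Taking $\Lambda=I_q/q$ in (2) yields $\alpha_c\le\gamma^{-2}$.

Let $\beta=\min_y\mathbb P(Y=y)\in(0,1)$. The cones cover $\mathbb R^q$ and $z$ is independent of $Y$, so $\mathbb P(z\in\mathcal C_Y\mid z)\ge\beta$. Since $0\in\mathcal C_Y$, we get $\mathbb E\operatorname{dist}_\Lambda^2(z,\mathcal C_Y)\le(1-\beta)\operatorname{tr}\Lambda$. The choice $M=0$, $H=I_q/q$ gives $\alpha_c\ge1/(1-\beta)$. □

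### B.2 Feasibility and the boundary formula

For $r>0$, let

$$
\mathcal W_r=\{w\in L^2:\mathbb E[ww^\top]\preceq rI_q\}.
$$

This set is closed, bounded, and convex, hence weakly sequentially compact. Call $(M,A,w)\in\mathbb R^{q\times s}\times\mathbb R^{q\times q}\times\mathcal W_r$ *$r$-feasible* if

$$
Mt+A(z+w)\in\mathcal C_Y\quad\text{almost surely}.
$$

**Lemma B.2.** *(a) If $r>1/\alpha_c$, there is an $r$-feasible triple with $A\ne0$.*

*(b) If $0<r<1/\alpha_c$, every $r$-feasible triple has $M=0$ and $A=0$.*

*Proof.* (a) By (2) and homogeneity in $\Lambda$, there are $M$ and a nonzero $H\succeq0$ such that

$$
\mathbb E\operatorname{dist}_\Lambda^2(Mt+Hz,\mathcal C_Y)\le r\operatorname{tr}(\Lambda H^2)\qquad\text{for all }\Lambda\succeq0. \tag{9}
$$

The set $\mathcal U=\{u\in L^2:Mt+Hz+u\in\mathcal C_Y\text{ a.s.}\}$ is nonempty, closed, and convex. Given $\Lambda\succeq0$ and $\epsilon>0$, project $Mt+Hz$ onto $\mathcal C_Y$ in the metric $\Lambda+\epsilon I_q$. By (9), the resulting displacement $u\in\mathcal U$ satisfies $\mathbb E[u^\top\Lambda u]\le r\operatorname{tr}\{(\Lambda+\epsilon I_q)H^2\}$. Letting $\epsilon\downarrow0$ and applying the minimax theorem gives

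$$
\inf_{u\in\mathcal U}\lambda_{\max}\big(\mathbb E[uu^\top]-rH^2\big)
=\sup_{\substack{\Lambda\succeq0\\ \operatorname{tr}\Lambda=1}}\ \inf_{u\in\mathcal U}\big\{\mathbb E[u^\top\Lambda u]-r\operatorname{tr}(\Lambda H^2)\big\}\le0.
$$

The function on the left is convex, continuous, and coercive on $L^2$, so its infimum is attained. A minimizer satisfies $\mathbb E[uu^\top]\preceq rH^2$ and therefore lies in $\operatorname{range}(H)$ almost surely. With $H^\dagger$ the pseudoinverse, $(M,H,H^\dagger u)$ is $r$-feasible.

(b) Let $(M,A,w)$ be $r$-feasible, and put $H=(AA^\top)^{1/2}$. The vectors $Az$ and $Hz$ have the same law and are each independent of $(t,Y)$. Hence the left side of (9) is at most $\mathbb E[w^\top A^\top\Lambda Aw]\le r\operatorname{tr}(\Lambda H^2)$. If $A\ne0$, dividing $(M,H)$ by $\operatorname{tr}H$ gives $\alpha_c\ge1/r$, a contradiction. Thus $A=0$, and (8) gives $M=0$. □

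### B.3 The polar witness

**Lemma B.3.** *If $0<r<1/\alpha_c$, there are $p\in L^2$ and an invertible $L\in\mathbb R^{q\times q}$ such that*

$$
p\in\mathcal C_Y^\circ\ \text{a.s.},\qquad \mathbb E[tp^\top]=0,\qquad \mathbb E\big[(z-Lp)(z-Lp)^\top\big]=(1-r)I_q. \tag{10}
$$

*Proof. Attainment.* Consider the problem

$$
\text{minimize}\quad \mathbb E\,\ell_Y\big(Mt+A(z+w)\big)\quad\text{over all }M,\ A,\text{ and }w\in\mathcal W_r. \tag{11}
$$

The maps $v\mapsto\mathbb E\ell_Y(v)$ and $v\mapsto\mathbb Eh_Y(v)$ are convex and continuous on $L^2$, hence weakly lower semicontinuous. Take a minimizing sequence $(M_k,A_k,w_k)$ with $w_k\rightharpoonup w\in\mathcal W_r$.

Suppose $R_k=\|[M_k,A_k]\|_F\to\infty$ along a subsequence. Along a further subsequence, $(M_k,A_k)/R_k\to(M,A)\ne0$. The predictors divided by $R_k$ then converge weakly to $Mt+A(z+w)$. The losses are bounded, and $h_y\le\ell_y$ is homogeneous, so $\mathbb Eh_Y(Mt+A(z+w))=0$. This contradicts Lemma B.2(b).

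Thus $(M_k,A_k)$ is bounded, and a subsequential limit $(M,A,w_\star)$ solves (11).

*Choice of the correction.* Let $p=\nabla\ell_Y(Mt+A(z+w_\star))$. It is bounded and lies in $\mathcal C_Y^\circ$. Every $c\ne0$ lies in some $\mathcal C_y$, and (5) gives $c^\top p<0$ on $\{Y=y\}$. Hence $\Omega=\mathbb E[pp^\top]$ is positive definite.

Put $\tilde p=\Omega^{-1/2}p$. Take a singular value decomposition $\Omega^{1/2}A=\sum_{j=1}^q\lambda_jb_ja_j^\top$, with orthonormal bases $(a_j)$ and $(b_j)$ and with $\lambda_j\ge0$. For $w\in\mathcal W_r$, Cauchy–Schwarz gives

$$
\mathbb E[p^\top Aw]=\sum_j\lambda_j\,\mathbb E\big[(b_j^\top\tilde p)(a_j^\top w)\big]\ge-\sqrt r\sum_j\lambda_j. \tag{12}
$$

Equality holds exactly when $a_j^\top w=-\sqrt r\,b_j^\top\tilde p$ almost surely for every $j$ with $\lambda_j>0$. Define the invertible matrix

$$
L=\sqrt r\,\Big(\sum_{j=1}^qa_jb_j^\top\Big)\Omega^{-1/2}.
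$$

Then $\mathbb E[(Lp)(Lp)^\top]=rI_q$. So $w=-Lp$ belongs to $\mathcal W_r$, and it gives equality in (12).

First-order optimality over the convex set $\mathcal W_r$ says that $w_\star$ minimizes the left side of (12). It must also give equality, and therefore $Aw_\star=-ALp$. Thus $(M,A,-Lp)$ solves (11) with the same predictor and gradient, even if $A$ is singular.

*Stationarity.* Hold the random vector $-Lp$ fixed and differentiate (11) in the unconstrained matrices $M$ and $A$. Here, as in the preceding step, boundedness of $\nabla\ell_y$ justifies differentiation under the expectation. We obtain

$$
\mathbb E[pt^\top]=0,\qquad \mathbb E[p(z-Lp)^\top]=0.
$$

The second identity gives $\mathbb E[Lpz^\top]=rI_q$. The second moment of $z-Lp$ is therefore $I_q-2rI_q+rI_q$. □

## C Column Replacement and Exact Escape

Assume $n\ge q$, and let $\mathcal B$ be the operator-norm unit ball of $\mathbb R^{n\times q}$. The distances below are infima of continuous functions of the Gaussian variables, so they are measurable.

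### C.1 Replacing one column

**Lemma C.1.** *Let $\mathcal F\subseteq\mathbb R^{n\times q}$ be nonempty and convex. Let $g\sim N(0,I_n)$ and $\zeta\sim N(0,I_q)$ be independent. For every $\tau>0$,*

$$
\mathbb E\operatorname{dist}^2\big(0,\mathcal F+\mathcal L(g)\big)\le\mathbb E\operatorname{dist}^2\big(\tau g\zeta^\top,\mathcal F+\tau\mathcal B\big)+10q^{3/2}\tau^2\sqrt n.
$$

*Proof.* We may take $\mathcal F$ closed. Let $f(V)=\operatorname{dist}^2(V,\mathcal F)$ and $R(V)=V-\Pi_{\mathcal F}(V)$, where $\Pi_{\mathcal F}$ is the nearest-point map. The function $f$ is convex with gradient $2R$, and $R$ is 1-Lipschitz.

By the singular value decomposition, there is a deterministic $O\in\mathbb R^{n\times q}$ with

$$
O^\top O=I_q,\qquad \langle R(0),O\rangle=-\|R(0)\|_*.
$$

The vector $\tilde g=(I_n-OO^\top)g+O\zeta$ is again standard Gaussian. Decompose

$$
\tau\tilde g\zeta^\top=V+D,\qquad V=\tau g\zeta^\top,\qquad D=\tau O(\zeta-O^\top g)\zeta^\top.
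$$

Direct calculation gives

$$
\mathbb ED=\tau O,\qquad \mathbb E\|V\|_F^2=\tau^2nq,\qquad \mathbb E\|D\|_F^2=2q(q+1)\tau^2\le4q^2\tau^2.
$$

Since $V+D\in\mathcal L(\tilde g)$,

$$
\begin{aligned}
\operatorname{dist}^2\big(0,\mathcal F+\mathcal L(\tilde g)\big)&\le f(V+D)\le\|R(V)+D\|_F^2\\
&\le f(V)+2\langle R(0),D\rangle+2\|V\|_F\|D\|_F+\|D\|_F^2.
\end{aligned} \tag{13}
$$

For $B\in\mathcal B$, convexity gives $f(V-\tau B)\ge f(V)-2\tau\langle R(V),B\rangle$. Using $\|B\|_F\le\sqrt q$ and the Lipschitz bound on $R$, we obtain

$$
\operatorname{dist}^2(V,\mathcal F+\tau\mathcal B)\ge f(V)-2\tau\|R(0)\|_*-2\tau\sqrt q\,\|V\|_F. \tag{14}
$$

Subtract (14) from (13) and take expectations. The terms $f(V)$ cancel. So do the terms containing $R(0)$, because $\mathbb E\langle R(0),D\rangle=-\tau\|R(0)\|_*$. By Cauchy–Schwarz and $q\le n$, the remainder is at most

$$
\tau^2\big(4q^{3/2}\sqrt n+4q^2+2q\sqrt n\big)\le10q^{3/2}\tau^2\sqrt n. \qquad\square
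$$

### C.2 Replacing all columns

**Proposition C.2.** *Let $\mathcal F\subseteq\mathbb R^{n\times q}$ be nonempty and convex. For standard Gaussian $G\in\mathbb R^{n\times k}$ and $Z\in\mathbb R^{n\times q}$,*

$$
\mathbb E\operatorname{dist}^2\big(0,\mathcal F+\mathcal L(G)\big)\le2\,\mathbb E\operatorname{dist}^2\big(Z,\mathcal F+\sqrt k\,\mathcal B\big)+10q^{3/2}\sqrt n+2q(q+1)\frac nk.
$$

*Proof.* Let $g_1,\dots,g_k$ be the columns of $G$. Draw $\zeta_1,\dots,\zeta_k\sim N(0,I_q)$ independently of one another and of $G$, and set $\tau=k^{-1/2}$. For $0\le j\le k$, define

$$
\delta_j=\mathbb E\operatorname{dist}^2\Big(\tau\sum_{i>j}g_i\zeta_i^\top,\ \mathcal F+\sum_{i\le j}\mathcal L(g_i)+(k-j)\tau\mathcal B\Big).
$$

The quantity to be bounded is $\delta_k$. For $j\ge1$, condition on all pairs except $(g_j,\zeta_j)$ and apply Lemma C.1 to the convex set

$$
\mathcal F+\sum_{i<j}\mathcal L(g_i)+(k-j)\tau\mathcal B-\tau\sum_{i>j}g_i\zeta_i^\top.
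$$

This gives $\delta_j\le\delta_{j-1}+10q^{3/2}\sqrt n/k$. Hence $\delta_k\le\delta_0+10q^{3/2}\sqrt n$.

Let $\Psi=k^{-1}\sum_i\zeta_i\zeta_i^\top$, and take $Z$ independent of $\Psi$. The matrix $\tau\sum_ig_i\zeta_i^\top$ has the law of $Z\Psi^{1/2}$, so

$$
\delta_0\le2\,\mathbb E\operatorname{dist}^2\big(Z,\mathcal F+\sqrt k\,\mathcal B\big)+2\,\mathbb E\|Z(\Psi^{1/2}-I_q)\|_F^2.
$$

Since $|\sqrt\lambda-1|\le|\lambda-1|$ for $\lambda\ge0$, the last expectation is at most $n\,\mathbb E\|\Psi-I_q\|_F^2=nq(q+1)/k$. □

### C.3 Proof of the escape theorem

*Proof of Theorem 2.2.* By enlarging $C$, we may assume that $n$ is large. Put $\theta=(\rho+\kappa)/2$, and define $\sigma>0$ by $(1+\sigma^2)\rho=\theta$. Let $G_1$ consist of the first $k=\lceil\theta n\rceil$ columns of $G$. Let $G_2$ consist of the next $l=\lceil\kappa n\rceil-k$ columns, so that $(\kappa-\rho)n/4\le l<n$.

*The hypothesis as a distance bound.* The closed convex set $\mathcal K^\circ+\sqrt{\rho n}\,\mathcal B$ has support function $\sqrt{\rho n}\,\|U\|_*$ on $\mathcal K$ and $+\infty$ elsewhere. Thus (3) says that $Z$ belongs to this set. In that case, $\sqrt{1+\sigma^2}\,Z\in\mathcal K^\circ+\sqrt k\,\mathcal B$.

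When (3) fails, we compare with the point $0$. Since $\|Z\|_F^2$ has mean $nq$ and variance $2nq$,

$$
\mathbb E\operatorname{dist}^2\big(\sqrt{1+\sigma^2}\,Z,\ \mathcal K^\circ+\sqrt k\,\mathcal B\big)\le(1+\sigma^2)\big(nq\eta+\sqrt{2nq}\big). \tag{15}
$$

*The first block makes the width small.* Let $Z'\in\mathbb R^{n\times q}$ be an independent standard Gaussian matrix. Conditionally on $Z'$, apply Proposition C.2 to $G_1$ and $\mathcal F=\mathcal K^\circ-\sigma Z'$. The matrix $Z+\sigma Z'$ has the law of $\sqrt{1+\sigma^2}\,Z$, and $\mathcal K^\circ+\mathcal L(G_1)$ is a cone. Averaging over $Z'$ and using (15) gives

$$
\sigma^2\,\mathbb E\operatorname{dist}^2\big(Z',\mathcal K^\circ+\mathcal L(G_1)\big)\le C(n\eta+\sqrt n).
$$

Set $\mathcal D=\{U\in\mathcal K:G_1^\top U=0,\ \|U\|_F\le1\}$. If $U\in\mathcal D$ and $V\in\mathcal K^\circ+\mathcal L(G_1)$, then $\langle V,U\rangle\le0$, and so $\langle Z',U\rangle\le\|Z'-V\|_F$. Consequently,

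$$
\mathbb E\,\omega(\mathcal D)\le C(n\eta+\sqrt n)^{1/2}. \tag{16}
$$

*The second block leaves only zero.* Let $\mathcal D_j\subset\mathbb R^n$ be the set of $j$th columns of elements of $\mathcal D$. It contains $0$. Jensen's inequality, applied to the other columns of $Z'$, gives $\omega(\mathcal D_j)\le\omega(\mathcal D)$.

Suppose that a nonzero $U\in\mathcal K$ satisfies $G^\top U=0$, and scale it so that $\|U\|_F=1$. Its $j$th column lies in $\mathcal D_j\cap\ker G_2^\top$, so

$$
\sum_{j=1}^q\operatorname{diam}\big(\mathcal D_j\cap\ker G_2^\top\big)\ge1.
$$

The subspace $\ker G_2^\top$ is uniformly distributed with codimension $l$, independently of $\mathcal D$. By Markov's inequality and the $M^*$ bound, the displayed event has probability at most $Cq\,\mathbb E\omega(\mathcal D)/\sqrt l$. Together with (16), this proves (4). □

## D Below the Boundary: Excluding Solutions of the Score Equations

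*Proof of Theorem 2.1 for $\alpha<\alpha_c$.* Use the notation of Appendix A.3, and choose

$$
1/\alpha_c<r<\rho<\kappa<\min\{1,1/\alpha\}.
$$

Lemma B.2(a) gives an $r$-feasible triple $(M,A,w)$ with $A\ne0$.

*The row corrections.* We choose vectors $w_i$ such that, almost surely,

$$
Mt_i+A(z_i+w_i)\in\mathcal C_{Y_i},\qquad i=1,\dots,n. \tag{17}
$$

For $i\in\mathcal I$, take $w_i=w(\xi_i)$. For $i\notin\mathcal I$, take the least-norm solution of the linear inequalities (17). A solution exists because population feasibility holds for every label and almost every $(z_0,z)$. Hoffman's bound gives $\|w_i\|\le C\|Mt_i+Az_i\|$ on these rows.

Let $W$ have rows $w_i^\top$. By (7), $W^\top W/n\to\mathbb E[ww^\top]\preceq rI_q$ in probability. Thus $\|W\|_{\rm op}\le\sqrt{\rho n}$ with high probability.

*The cone.* Define

$$
\mathcal K=\{QA:Q\in\mathcal C^\circ,\ T^\top Q=0\}.
$$

This cone is polyhedral, hence closed, and it is independent of $Z$ and $G$. For $U=QA$ as in its definition, (17) gives

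$$
0\ge\big\langle TM^\top+(Z+W)A^\top,\,Q\big\rangle=\langle Z+W,U\rangle.
$$

Therefore $\langle Z,U\rangle\le\|W\|_{\rm op}\|U\|_*$, and (3) holds with high probability. Since $d-q\ge\kappa n$ eventually, Theorem 2.2 shows that, with high probability, no nonzero $U\in\mathcal K$ satisfies $G^\top U=0$.

*Conclusion.* Suppose the MLE exists and every label occurs. Lemma A.1(b) and (6) give a matrix $Q\in\mathcal C^\circ$ of rank $q$ with $T^\top Q=0$ and $G^\top Q=0$. Then $U=QA$ is a nonzero element of $\mathcal K$ with $G^\top U=0$. Hence $\mathbb P\{\text{MLE exists}\}\to0$. □

## E Above the Boundary: Excluding Separators

*Proof of Theorem 2.1 for $\alpha>\alpha_c$.* Choose

$$
1/\alpha<r<1/\alpha_c,\qquad 1-r<\rho<\kappa<1-1/\alpha,
$$

and take $(p,L)$ from Lemma B.3.

*The row corrections.* Let row $i$ of $P$ be $p(\xi_i)^\top$ for $i\in\mathcal I$, and zero otherwise. Then $P\in\mathcal C^\circ$ almost surely. By (7) and (10),

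$$
\frac1n\|T^\top P\|_F\to0,\qquad \frac1n\|Z-PL^\top\|_{\rm op}^2\to1-r\qquad\text{in probability}. \tag{18}
$$

*The signal coordinates.* We claim that, with high probability,

$$
\operatorname{dist}(TM^\top,\mathcal C)\ge\tfrac12\gamma\sqrt n\,\|M\|_F\qquad\text{for all }M\in\mathbb R^{q\times s}. \tag{19}
$$

The left side divided by $\sqrt n$ is at least

$$
\Big(\frac1n\sum_{i\in\mathcal I}\operatorname{dist}^2(Mt_i,\mathcal C_{Y_i})\Big)^{1/2}.
$$

For fixed $M$, (7) and (8) show that this converges in probability to a limit of at least $\gamma\|M\|_F$. As a function of $M$, it is Lipschitz with constant $\|T\|_{\rm op}/\sqrt n$, which tends to one in probability. A fixed finite net of the unit sphere, followed by homogeneity, proves (19).

*The cone.* Define

$$
\mathcal K=\{U:UL\in\mathcal C+\mathcal L(T)\}.
$$

This cone is also polyhedral and independent of $Z$ and $G$. Given $U\in\mathcal K$, choose $M$ with $UL+TM^\top\in\mathcal C$. On the event (19),

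$$
\tfrac12\gamma\sqrt n\,\|M\|_F\le\|UL\|_F\le\|L\|_{\rm op}\|U\|_*.
$$

Since $P\in\mathcal C^\circ$, we also have $\langle P,UL\rangle\le-\langle P,TM^\top\rangle\le\|T^\top P\|_F\|M\|_F$. Therefore

$$
\begin{aligned}
\langle Z,U\rangle&=\langle Z-PL^\top,U\rangle+\langle P,UL\rangle\\
&\le\Big(\|Z-PL^\top\|_{\rm op}+\frac{2\|L\|_{\rm op}\|T^\top P\|_F}{\gamma\sqrt n}\Big)\|U\|_*.
\end{aligned}
$$

By (18) and $1-r<\rho$, condition (3) holds with high probability.

*Conclusion.* Let $\Gamma$ be an independent standard Gaussian $n\times(n-d+q)$ matrix. Both $\operatorname{col}(G)$ and $\ker\Gamma^\top$ are uniformly distributed subspaces of dimension $d-q$, independent of $\mathcal K$. Since $n-d+q\ge\kappa n$ eventually, Theorem 2.2 applied to $\Gamma$ gives $\mathcal K\cap\mathcal L(G)=\{0\}$ with high probability.

Suppose this event and (19) hold, and let $TM^\top+GB\in\mathcal C$. Then $GBL^{-1}\in\mathcal K\cap\mathcal L(G)$, so $GB=0$. Now (19) forces $M=0$. By (6), $\mathcal L(\tilde X)\cap\mathcal C=\{0\}$, and Lemma A.1(a) shows that the MLE exists. Hence $\mathbb P\{\text{MLE exists}\}\to1$. □
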